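# A Tight Memory–Regret Trade-Off for Adaptive Learning with Fixed-Point LSTMs up to Exponential Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive training algorithms for long short-term memory (LSTM) networks, from stochastic gradient descent to the extended Kalman filter, summarize the past in a state of fixed size. We determine what this restriction costs. Consider fixed-point LSTMs with $n_s$ cells, $n_\theta$ weights and a scalar output. The word length (at least 16 bits) and the number of inputs (at least two, counting the bias) are fixed. For large $n_s$ and horizons $n_s\le T\le 2^{\alpha n_s}$, where $\alpha>0$ is an absolute constant, the minimax squared-error regret of learners with $S$ bits of memory and unlimited computation is

$$\Theta\big(\min\{T,\ n_\theta+n_\theta T/S\}\big).$$

This rate is attained by storing raw samples and starting over whenever the memory fills. The lower bound is unconditional and holds for noiseless targets with independent fair input bits. For every $S\ge n_\theta$, the minimax regret remains $\Omega(T/S)$ up to $T=2^{\alpha n_\theta}$. Keeping the total loss on noiseless data polynomial in $n_\theta$ at all horizons takes $2^{\Theta(n_\theta)}$ bits. Finally, in exact arithmetic, $2k+1$ cells with weights that grow with $T$ force regret $\Omega_k((T/S)^{k/(k+1)})$ once $T/S$ is large.

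## I. Introduction

### A. Preliminaries

In adaptive regression, a learner predicts each target of a stream before seeing it. LSTMs [2] are natural models for this task because a small network can carry information across a long time lag. They are usually trained online by a recursion, such as a gradient method, real-time recurrent learning (RTRL) [3], or the extended Kalman filter (EKF) [4].

Vural, Ergüt and Kozat [1] set a demanding goal for such recursions: to predict almost as well as the best model in a given set, assuming only that the targets are bounded. They also ask how much of the accuracy of the EKF can be kept with a block-diagonal covariance matrix. Behind both goals is a question about resources. How well can any learner compete with the best LSTM if it keeps only $S$ bits between samples?

For a finite class $\mathcal H$ of feedforward models and noiseless data, little memory is needed. A learner can store the samples on which it erred and take a plurality vote among the models consistent with them. It then errs at most $\log_2|\mathcal H|$ times. For a recurrent model this argument fails, since testing a new candidate on an old error may require every input that preceded that error.

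We show that this obstacle cannot be avoided. For fixed-point LSTMs and horizons up to exponential in the number of cells, every learner does as badly in the worst case as one that relearns the whole network every $\Theta(S)$ steps.

### B. Prior Art and Comparison

Existing guarantees for recursive training are local or conditional. The error interval in [1] depends on a bound for the linearization residual. The analyses in [5], [6] require a start near a solution, together with stability conditions. We instead compare against the globally best weights and allow all algorithms.

The closest work on sequential prediction is by Sharan et al. [7]. They show that the best predictor using the last $W$ observations has average excess log-loss at most $I/W$, where $I$ is the mutual information between past and future. They also show that this is tight among window predictors. Our upper bound has the same flavor. Our lower bound covers every use of memory, and the difficulty comes from learning alone: a predictor that knows the weights needs only $O(n_s)$ bits of state. For linear dynamical systems, [8] gives a memory-efficient learner and a lower bound for a class of filter predictors.

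Raz [9] proved that learning parities needs quadratic memory or exponentially many samples, and [10], [11] extended this to large classes of problems. Other memory trade-offs are known for sparse problems [12], [13], for experts whose losses are supplied to the learner [14], and for convex feasibility [15], [16]. To our knowledge, the minimax regret against recurrent networks under a memory constraint has not been determined before.

We use several existing ideas. Lemma 1 is a prediction form of the theorem of Garg, Raz and Tal [11], and its proof follows the truncated-path method of [10], [11]. Deriving hardness of learning from a cipher goes back to Kearns and Valiant [17]. Our streams resemble bounded-storage ciphers [18], [19], which need no computational assumption. One of them uses polynomial fingerprints [20], [21]. Simulating automata with neural networks is classical [22], and the information argument for Theorem 4 is in the style of [12], [13].

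The new step is to construct streams that an LSTM generates with only constant slowdown and that hide $\Omega(n_\theta)$ bits in its weights. Both properties are needed to meet the upper bound.

### C. Contributions

The first three results concern fixed-point LSTMs with fixed word length and input dimension, and sufficiently many cells.

1. We determine the minimax regret up to constant factors, for every memory size and all $n_s\le T\le2^{\alpha n_s}$ (Theorems 1 and 2).
2. For $n_\theta^2\le T\le 2^{\alpha n_s}$, reducing the memory from a full covariance matrix to node-wise blocks multiplies the best achievable regret by $\Theta(n_s)$. This is the factor by which the memory shrinks (Remark 1).
3. For $S\ge n_\theta$, the regret stays $\Omega(T/S)$ up to $T=2^{\alpha n_\theta}$. On noiseless data this horizon is optimal up to the constant in the exponent. A polynomial bound on the total noiseless loss at all horizons needs $2^{\Theta(n_\theta)}$ bits (Theorem 3).
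4. In exact arithmetic, a constant number of cells, with weights that grow with the horizon, already forces polynomial regret (Theorem 4).

### D. Organization of the Paper

Section II defines the networks and learners. Section III lists the memory used by standard training algorithms. Section IV presents our algorithm and the lower bounds, and Section V concludes. The proofs are in the appendices.

## II. Model and Problem Description

We write $[n]=\{1,\dots,n\}$, $\sigma$ for the logistic function and $\odot$ for the entrywise product. We use the LSTM of [1] with a scalar output:

$$
\begin{aligned}
\mathbf z_t&=\tanh(\mathbf W^{(z)}[\mathbf x_t;\mathbf y_{t-1}]), & \mathbf i_t&=\sigma(\mathbf W^{(i)}[\mathbf x_t;\mathbf y_{t-1}]),\\
\mathbf f_t&=\sigma(\mathbf W^{(f)}[\mathbf x_t;\mathbf y_{t-1}]), & \mathbf o_t&=\sigma(\mathbf W^{(o)}[\mathbf x_t;\mathbf y_{t-1}]),\\
\mathbf c_t&=\mathbf i_t\odot\mathbf z_t+\mathbf f_t\odot\mathbf c_{t-1}, & \mathbf y_t&=\mathbf o_t\odot\tanh(\mathbf c_t),\\
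h_t(\boldsymbol\theta)&=\tanh(\mathbf W^{(d)}\mathbf y_t).
\end{aligned}
\tag{1}
$$

Here $\mathbf x_t\in\mathbb R^{n_x}$, $\mathbf c_t,\mathbf y_t\in\mathbb R^{n_s}$ and $\mathbf c_0=\mathbf y_0=\mathbf 0$. Biases enter through a constant input. The vector $\boldsymbol\theta$ collects the $n_\theta=4n_s(n_s+n_x)+n_s$ weights.

For an even $b\ge16$, let $\mathbb G_b=\{j2^{-b/2}: j\in\mathbb Z,\ -2^{b-1}\le j<2^{b-1}\}$. A *$b$-bit LSTM* has its weights and inputs in $\mathbb G_b$. It rounds the entries of $\mathbf c_t$, $\mathbf y_t$ and $h_t$ to the nearest point of $\mathbb G_b$ as they are computed. Its weights and state together occupy

$$\beta=b(n_\theta+2n_s)$$

bits. Networks are $b$-bit LSTMs unless we specify exact arithmetic.

An *$S$-bit learner* keeps a state $v_t\in\{0,1\}^S$ and follows

$$\hat d_t=F_t(v_{t-1},\mathbf x_t,\omega)\in[-1,1],\qquad v_t=G_t(v_{t-1},\mathbf x_t,d_t,\omega).$$

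The maps $F_t,G_t$ are arbitrary, $v_0$ is fixed, and $\omega$ is a random seed independent of the data. Computation, randomness and knowledge of the time index are therefore free. The learner need not be a neural network.

The minimax regret is

$$\mathcal R(T,S)=\inf_{\text{learner}}\ \sup_{\{\mathbf x_t,d_t\}}\Big(\mathbb E\sum_{t=1}^T(d_t-\hat d_t)^2-\min_{\boldsymbol\theta}\sum_{t=1}^T(d_t-h_t(\boldsymbol\theta))^2\Big),$$

where the supremum is over fixed streams with $\mathbf x_t\in\mathbb G_b^{n_x}$ and $d_t\in[-1,1]$.

We define $\mathcal R_0(T,S)$ in the same way for *noiseless* streams, on which some $\boldsymbol\theta$ satisfies $d_t=h_t(\boldsymbol\theta)$ for all $t$. On these streams the regret equals the total loss. Clearly $\mathcal R_0\le\mathcal R$, and both are nonincreasing in $S$.

## III. Recursive Training Algorithms and Their Memory

Fix the word length, the input dimension and the truncation depth of backpropagation, so that $n_\theta=\Theta(n_s^2)$. The algorithms compared in [1] then fall into three groups.

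- SGD, RMSprop and Adam keep a few numbers per weight, so $S=\Theta(n_s^2)$.
- The independent and decoupled EKFs keep one covariance block for each of the $4n_s+1$ nodes, so $S=\Theta(n_s^3)$. A mixture of a fixed number of such filters, as in [1], has the same order of memory.
- The full EKF keeps an $n_\theta\times n_\theta$ matrix, so $S=\Theta(n_s^4)$.

RTRL belongs with the second group. In finite precision, all of these are $S$-bit learners, whatever their noise schedules, step sizes or update thresholds.

## IV. Algorithm Development and Optimality

### A. Performance Guarantee with Limited Memory

Algorithm 1 divides time into windows. In each window it applies exponential weighting [23] to all weight vectors and all hidden states at the start of the window. It stores one randomly rounded bit per target.

> **Algorithm 1.** Set $W=1+\lfloor S/(bn_x+1)\rfloor$. For $t=1,\dots,T$:
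>
> 1. If $W$ divides $t-1$, begin a new window with an empty buffer.
> 2. For each $e=(\boldsymbol\theta,\mathbf c,\mathbf y)\in\mathbb G_b^{n_\theta+2n_s}$, run network $\boldsymbol\theta$ from state $(\mathbf c,\mathbf y)$ on the buffered inputs followed by $\mathbf x_t$. Let $L_e$ be its total squared error on the buffered targets, and let $h_e$ be its last output.
> 3. Predict $\hat d_t=\sum_e\exp(-L_e/8)\,h_e\big/\sum_e\exp(-L_e/8)$.
> 4. Observe $d_t$ and draw $\tilde d_t\in\{-1,1\}$ with mean $d_t$. Unless the window ends now, append $(\mathbf x_t,\tilde d_t)$ to the buffer.

**Theorem 1.** *For all $n_s,n_x,S,T\ge1$,*

$$\mathcal R(T,S)\le\min\Big\{T,\ 6\beta\Big(1+\frac{(bn_x+1)T}{S}\Big)\Big\}.$$

*Proof.* See Appendix A. ∎

Algorithm 1 takes exponential time and discards everything it has learned after each window. We show next that no other use of the memory improves its rate over an exponential range of horizons.

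### B. Matching Lower Bound

Our streams consist of *rounds*. In each round the network reads a random sample $u$ and then emits a label $\chi(u,\kappa)\in\{-1,1\}$, where the *key* $\kappa$ is hidden in its weights.

Let $\chi:\mathcal U\times\mathcal K\to\{-1,1\}$ be defined on finite sets. For even $q\ge2$, put

$$\mu(\kappa_1,\dots,\kappa_q)=\mathbb E_u\prod_{i=1}^q\chi(u,\kappa_i),\qquad \Delta_q=\mathbb E_{\kappa_1,\dots,\kappa_q}\,\mu^2,$$

where all variables are independent and uniform. A small $\Delta_q$ makes the labels unpredictable.

**Lemma 1.** *Suppose $\ell\ge4$, $\Delta_q\le2^{-16q\ell}$ and $S\le q\ell^2$. Let $\kappa,u_1,u_2,\dots$ be independent and uniform, and let $d_j=\chi(u_j,\kappa)$. Let $v_0$ be fixed, let $v_j\in\{0,1\}^S$ be a function of $(v_{j-1},u_j,d_j)$, and let $\hat d_j\in[-1,1]$ be a function of $(v_{j-1},u_j)$. Then, for all $j\le2^\ell/16$,*

$$\mathbb E(d_j-\hat d_j)^2\ge1-8j2^{-\ell}\ge\tfrac12.$$

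*Proof.* See Appendix B. ∎

We use three families. Let $\lambda(\cdot)$ denote the constant coefficient of a polynomial over $\mathbb F_2$. We represent the elements of $\mathbb F_{2^n}$ by polynomials of degree less than $n$.

**Family A (parities).** The key and the sample lie in $\mathbb F_2^L$, and $\chi(u,\kappa)=(-1)^{u\cdot\kappa}$.

**Family B (fingerprints).** The key is a tuple $(p_1,\dots,p_n)$ of irreducible polynomials of degree $n$ over $\mathbb F_2$. The sample is a tuple $(a_1,\dots,a_n)$ of polynomials of degree less than $qn$, and

$$\chi(u,\kappa)=\prod_{i=1}^n(-1)^{\lambda(a_i\bmod p_i)}.$$

**Family C (monomials).** The key $\kappa=(\kappa(1),\dots,\kappa(n^2))$ lies in $\{0,1\}^{n^2}$. The sample consists of $qn$ groups $(a_{r,0},\dots,a_{r,n^2})$ of elements of $\mathbb F_{2^n}$, and

$$\chi(u,\kappa)=\prod_{r=1}^{qn}(-1)^{\lambda\left(a_{r,0}\prod_{i:\,\kappa(i)=1}a_{r,i}\right)}.$$

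**Lemma 2.** *Family A has $\Delta_2=2^{-L}$. For sufficiently large $n$ and even $q\ge2$, the bound $\Delta_q\le2^{-qn^2/4}$ holds for Family B if $q\le2^{n/4}$, and for Family C if $q\le2^{n^2/4}$.*

*Proof.* See Appendix C. ∎

To generate these labels, we use inputs $\mathbf x_t=[\xi_t;1;\mathbf 0]$ with $\xi_t\in\{0,1\}$, and we divide time into *cycles* of $D$ steps. The network reads the first bit of each cycle. Its output is zero except when it emits a label, which it does at the last step of a cycle.

**Lemma 3.** *There are absolute constants $C,D$ such that, for large $n$, $n_s\ge Cn$ and $n_x\ge2$, each of the following is performed exactly by some $b$-bit LSTM, for any choice of keys and any $q$ allowed in Lemma 2.*

1. *Emit a given string of $n^2$ signs, one per cycle.*
2. *For $g\in[n]$, $L=gn$ and $m=\lfloor n/g\rfloor$, repeatedly read a sample of Family A and emit its labels under $m$ keys. A round takes $L+m$ cycles.*
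3. *Repeatedly read a sample of Family B and emit its label. A round takes $qn^2+1$ cycles.*
4. *Repeatedly read a sample of Family C and emit its label. Each group is followed in the input by a marker bit, equal to one only after the last group. A round takes at most $2qn^4$ cycles.*

*Proof.* See Appendix C. ∎

Family B shows where the factor $n_\theta$ comes from. A round lasts $O(qn^2)$ steps, yet Lemma 1 defeats learners with $qn^4/4096$ bits, enough to store $\Omega(n^2)$ whole rounds. The learner therefore pays a constant loss every $O(S/n_\theta)$ steps.

**Theorem 2.** *There are absolute constants $\alpha>0$ and $n_0$ such that the following holds. Let $b\ge16$ be even, $n_s\ge n_0$ and $2\le n_x\le n_s$. For every $S\ge1$ and $n_s\le T\le2^{\alpha n_s}$,*

$$\mathcal R_0(T,S)\ge\alpha\min\Big\{T,\ n_\theta\Big(1+\frac TS\Big)\Big\}.$$

*The bound holds on average over a distribution of networks driven by independent fair input bits. For fixed $b$ and $n_x$, both $\mathcal R$ and $\mathcal R_0$ are therefore $\Theta(\min\{T,\ n_\theta+n_\theta T/S\})$ in this range.*

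*Proof.* See Appendix D. ∎

**Remark 1.** For $n_\theta^2\le T\le2^{\alpha n_s}$, the memory sizes of Section III give the following rates.

| Memory size | $S$ | Minimax regret per step |
|---|---|---|
| First-order methods | $\Theta(n_s^2)$ | $\Theta(1)$ |
| Node-wise EKF, RTRL | $\Theta(n_s^3)$ | $\Theta(1/n_s)$ |
| Full EKF | $\Theta(n_s^4)$ | $\Theta(1/n_s^2)$ |

These are the best rates among all learners with that much memory. We do not claim that the named algorithms attain them.

**Remark 2.** The lower bounds do not rely on rounding. In exact arithmetic, the networks of Lemma 3 reproduce their targets within any $\zeta\in(0,1/2]$, using weights of magnitude $O(\log(n_s/\zeta))$; see Appendix C. Taking $\zeta=T^{-1/2}$ lowers the regret bounds by at most one.

### C. Longer Horizons

A learner might hope to identify the network eventually and then stop making errors. The next theorem shows how long this can take.

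**Theorem 3.** *The constants $\alpha,n_0$ can be chosen so that, for $b,n_s,n_x$ as in Theorem 2, the following statements hold.*

1. *If $n_s\le T\le2^{\alpha n_\theta}$ and $n_\theta^2\le S\le2^{\alpha n_s}$, then $\mathcal R_0(T,S)\ge\alpha n_\theta T/S$.*
2. *If $n_s\le T\le2^{\alpha n_\theta}$ and $S\ge n_\theta$, then $\mathcal R_0(T,S)\ge\alpha T/S$.*
3. *For every $T$, we have $\mathcal R_0(T,\beta)\le4\cdot2^\beta$ and $\mathcal R_0(T,\beta2^\beta)\le3\beta$.*

*Proof.* See Appendix D. ∎

**Remark 3.** For fixed $b$, Statements 2 and 3 show that a total loss polynomial in $n_\theta$, on all noiseless streams and at all horizons, takes $2^{\Theta(n_\theta)}$ bits. Up to the constant in the exponent, this is the cost of running every network in parallel. With memory polynomial in $n_\theta$ and at least $\beta$, the optimal worst-case total loss is $2^{\Theta(n_\theta)}$, which random search already achieves.

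**Remark 4.** The guarantee in [1] is asymptotic and depends on the linearization residual, so Theorem 3 does not contradict it. The theorem does limit what such a guarantee can deliver. On some noiseless streams, any implementation with polynomial memory keeps making errors of constant size for $2^{\Omega(n_\theta)}$ steps.

### D. Small Networks in Exact Arithmetic

The preceding networks use their cells as logic gates. A similar obstacle appears with a few cells that perform the basic LSTM operation of closing a gate and holding a value.

**Theorem 4.** *Let $k,S,T\ge1$ be integers and $0<\zeta\le1/2$. Suppose that*

$$J=\Big\lfloor\frac1{200}\Big(\frac{T}{2k+4S}\Big)^{k/(k+1)}\Big\rfloor\ge1.$$

*There is a set $\mathcal H$ of at most $T^k$ exact-arithmetic LSTMs, with $n_s=2k+1$, $n_x=3$ and weights of magnitude $O(T\log(T/\zeta))$, that has the following property. Every $S$-bit learner has expected total loss at least $J/4$ on some stream of length $T$ whose targets are all within $\zeta$ of the outputs of one network in $\mathcal H$. The inputs are a data sign, an integer time stamp and a bias.*

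*Proof.* See Appendix E. ∎

With $\zeta=T^{-1/2}$, the regret against $\mathcal H$ is at least $J/4-1$. Without a memory limit, exponential weighting over $\mathcal H$ has regret at most $8k\ln T$. For fixed $k$, it uses only polynomially many network evaluations, so this separation is due to memory alone.

## V. Conclusion

For fixed-point LSTMs with fixed word length and input dimension, the minimax regret of $S$-bit learners is $\Theta(\min\{T,n_\theta+n_\theta T/S\})$ at horizons from $n_s$ to $2^{\alpha n_s}$. In this range, no covariance matrix, sensitivity matrix or other summary beats a buffer of raw samples by more than a constant factor in the worst case. Stronger guarantees for recursive training at these horizons must restrict the data or the competing networks, or use a local benchmark.

Our constants are not optimized, so Theorems 2 and 3 make no numerical prediction at the network sizes tested in [1]. For $2^{\alpha n_s}<T\le2^{\alpha n_\theta}$ and memory outside $[n_\theta^2,2^{\alpha n_s}]$, our bounds can differ by a factor of order $n_\theta$. We leave that gap open.

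## Appendix A

**Proof of Theorem 1.** Predicting zero gives regret at most $T$.

Algorithm 1 stores at most $W-1$ samples of $bn_x+1$ bits each, so it is an $S$-bit learner. For $|d|\le1$, the function $h\mapsto\exp(-(d-h)^2/8)$ is concave on $[-1,1]$. By Jensen's inequality, step $t$ multiplies the total weight $\sum_e\exp(-L_e/8)$ by at most $\exp(-(\tilde d_t-\hat d_t)^2/8)$.

The total weight starts at $2^\beta$ and is always at least the weight of any single $e$. Fix $\boldsymbol\theta$, and let $e$ consist of $\boldsymbol\theta$ and its true state at the start of the window. Summing over the window gives

$$\sum_t\big[(\tilde d_t-\hat d_t)^2-(\tilde d_t-h_t(\boldsymbol\theta))^2\big]\le8\beta\ln2\le6\beta.$$

Each summand is affine in $\tilde d_t$, and $\hat d_t$ depends only on earlier roundings. Taking expectations therefore replaces $\tilde d_t$ by $d_t$. Finally, the number of windows is $\lceil T/W\rceil\le1+(bn_x+1)T/S$. ∎

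## Appendix B

**Proof of Lemma 1.** Norms, inner products and densities are taken with respect to uniform probability measures. Put $\epsilon=2^{-\ell}\le1/16$ and

$$(\mathcal Af)(u)=\mathbb E_\kappa[f(\kappa)\chi(u,\kappa)].$$

Since $q$ is even, the Cauchy–Schwarz inequality gives

$$\|\mathcal Af\|_q^q=\mathbb E\Big[\mu(\kappa_1,\dots,\kappa_q)\prod_{i=1}^qf(\kappa_i)\Big]\le\Delta_q^{1/2}\|f\|_2^q\le(\epsilon^8\|f\|_2)^q.\tag{2}$$

*Step 1: a stopped run.* A *node* is a time $i$ together with a value of $v_i$. We define the stopped run inductively in time. For a node $v$ at time $i$, let $\pi_v$ be the probability of reaching it without an earlier stop. We discard nodes with $\pi_v=0$. Let $f_v$ be the density of $\kappa$ given this event, and put $g_v=f_v\mathbf 1\{f_v\le\epsilon^{-3}\}$.

The run stops at $v$ if one of the following holds:

- (a) $\|f_v\|_2>1/\epsilon$, in which case we call $v$ *heavy*;
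- (b) $f_v(\kappa)>\epsilon^{-3}$;
- (c) $|\mathcal Ag_v(u_{i+1})|>\epsilon$.

At a node that is not heavy, (b) has conditional probability at most $\epsilon^3\|f_v\|_2^2\le\epsilon$. Hence $\mathbb Eg_v\ge1-\epsilon$. The sample $u_{i+1}$ is independent of the past, so (2) and Markov's inequality bound the conditional probability of (c) by $\epsilon^6\le\epsilon$.

A run that does not stop takes a transition $e=(v,u,d)$, where $v$ is not heavy and $|\mathcal Ag_v(u)|\le\epsilon$. The probability of this transition and the density of $\kappa$ given it are

$$\pi_e=\pi_v\frac{\mathbb Eg_v+d\,\mathcal Ag_v(u)}{2|\mathcal U|},\qquad f_e=\frac{g_v\,(1+d\chi(u,\cdot))}{\mathbb Eg_v+d\,\mathcal Ag_v(u)}.\tag{3}$$

The last denominator is at least $1-2\epsilon\ge1/(1+3\epsilon)$. Thus $f_e\le3g_v$ and $\|f_e\|_2\le3/\epsilon$. The density at any node after time zero is a mixture of the densities of its incoming transitions. Every node therefore satisfies $\|f_v\|_2\le3/\epsilon$.

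*Step 2: heavy nodes are unlikely.* Fix a heavy node $s$ at a time at most $1/(16\epsilon)$. Define

$$r=q\ell,\qquad a(f)=\max\{1,\langle f,f_s\rangle\},\qquad Z_i=\sum_{v\text{ at time }i}\pi_v\,a(f_v)^r.$$

Then $Z_0=1$. By (3),

$$\langle f_e,f_s\rangle\le(1+3\epsilon)\big(a(f_v)+|\mathcal A(g_vf_s)(u)|\big).$$

The term $|\mathcal A(g_vf_s)(u)|$ never exceeds $\langle g_v,f_s\rangle\le a(f_v)$. Also $\|g_vf_s\|_2\le3\epsilon^{-4}$. By (2) and Markov's inequality, the fraction of samples $u$ for which this term exceeds $\epsilon$ is at most

$$(3\epsilon^3)^q\le\epsilon^{2q}\le\epsilon2^{-r}.$$

For those samples, $a(f_e)\le2(1+3\epsilon)a(f_v)$. For all others, $a(f_e)\le(1+\epsilon)(1+3\epsilon)a(f_v)$.

The two transitions with a given $(v,u)$ have total probability at most $\pi_v/|\mathcal U|$. Since $a(\cdot)^r$ is convex,

$$Z_{i+1}\le\sum_e\pi_e\,a(f_e)^r\le(1+3\epsilon)^r\big((1+\epsilon)^r+\epsilon\big)Z_i\le\exp(5r\epsilon)Z_i.$$

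Thus $Z_i\le2^r$ for $i\le1/(16\epsilon)$. Since $a(f_s)>\epsilon^{-2}$, we get $\pi_s\le2^{r-2r\ell}$.

There are at most $2^S\le2^{r\ell}$ nodes at each time. The probability of reaching a heavy node at any given time in this range is therefore at most $2^{-r(\ell-1)}\le\epsilon$.

*Step 3: prediction.* The run stops at one of the times $0,\dots,j-1$ with probability at most $3j\epsilon$. For each remaining pair $(v,u)$ at time $j-1$, the prediction $\hat d_j$ is fixed. By (3) and rule (c),

$$\Big|\sum_{d=\pm1}d\,\pi_{(v,u,d)}\Big|\le\frac{\epsilon\pi_v}{|\mathcal U|}.$$

Summing over these pairs gives $\mathbb E[d_j\hat d_j]\le3j\epsilon+\epsilon\le4j\epsilon$. The lemma follows from $(d_j-\hat d_j)^2\ge1-2d_j\hat d_j$. ∎

## Appendix C

**Proof of Lemma 2.** For Family A, $\mu=\mathbf 1\{\kappa_1=\kappa_2\}$, so $\Delta_2=2^{-L}$.

Call a $q$-tuple *paired* if every value occurs in it an even number of times. A union bound over perfect matchings shows that $q$ independent uniform elements of a set of size $P$ are paired with probability at most $(q/P)^{q/2}$.

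*Family B.* Suppose that the $i$th polynomials of the $q$ keys are not paired. Those with odd multiplicity are distinct and irreducible, and their degrees sum to at most $qn$. By the Chinese remainder theorem, the residues of $a_i$ modulo them are independent and uniform. Hence $\mu=0$.

There are at least $2^n/(2n)$ irreducible polynomials of degree $n$ [24], and this is at least $2^{3n/4}$ for large $n$. The $n$ positions are independent, so

$$\Delta_q\le(q2^{-3n/4})^{qn/2}\le2^{-qn^2/4}.$$

*Family C.* If the keys are not paired, then

$$P(X_1,\dots,X_{n^2})=\sum_{j=1}^q\ \prod_{i:\,\kappa_j(i)=1}X_i$$

is a nonzero polynomial in characteristic two, of degree at most $n^2$. By the Schwartz–Zippel lemma [25], it vanishes at a uniform point of $\mathbb F_{2^n}^{\,n^2}$ with probability at most $n^22^{-n}\le2^{-n/2}$.

Wherever $P$ is nonzero, averaging $(-1)^{\lambda(a_{r,0}P)}$ over $a_{r,0}$ gives zero. The $qn$ groups are independent, so $0\le\mu\le2^{-qn^2/2}$. Therefore

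$$\Delta_q\le(q2^{-n^2})^{q/2}+2^{-qn^2}\le2^{-3qn^2/8}+2^{-qn^2}\le2^{-qn^2/4}.\qquad∎$$

**Proof of Lemma 3.** A *machine* has a register of bits, initially zero. In each cycle, a Boolean circuit takes the register and one input bit. It computes the new register and two indicator bits, which signal the emission of $+1$ and of $-1$. The circuit uses AND, OR and NOT gates, with no bound on fan-in.

*Step 1: each task has a machine with $O(n)$ register bits, $O(n)$ gates and constant depth.* We use the following components, each of this size and depth.

- *Counters modulo any $M\le2^n$.* A bit flips when all lower bits equal one, and the counter resets at $M-1$. Testing the counter against a constant takes one AND of literals. When $M\le n$, such tests give its one-hot representation.
- *An arbitrary $n\times n$ binary table.* Given a one-hot row address, each bit of the selected row is one OR of address bits. Thus the wires of $n$ gates store $n^2$ bits. A second one-hot address selects one bit, or one of several equal parts, of the row.
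- *Bitwise operations and shifts on $n$-bit words.* These include the update $\rho\leftarrow(X\rho+w)\bmod p$, where $p$ has degree $n$ and $\rho,w$ have smaller degree. One shifts $\rho$, adds the low coefficients of $p$ if the outgoing bit is one, and adds $w$.

Each machine uses a constant number of these components, with counters and phase bits to schedule its cycles.

Task 1 scans the table.

In Task 2, arrange the keys as the rows of an $m\times L$ matrix. Each table row stores $g$ of its columns, which fit because $gm\le n$. In cycle $i\le L$, the machine adds column $i$ to an $m$-bit accumulator if the input bit is one. It then emits the signs of the accumulator bits in turn and clears the accumulator.

In Task 3, table row $i$ stores the low coefficients of $p_i$. The machine reads $a_i$ from its highest coefficient down and computes $a_i\bmod p_i$ by Horner's rule. It adds the constant coefficient of the result to a one-bit accumulator. After $n$ polynomials, it emits the label and clears the accumulator.

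In Task 4, the table stores $\kappa$. For each group, the machine first loads $w=a_{r,0}$. While reading the $n$ bits of $a_{r,i}$, it computes $a_{r,i}w$ by Horner's rule, and it replaces $w$ by this product if $\kappa(i)=1$. At the end of the group it adds $\lambda(w)$ to a one-bit accumulator. If the marker is one, it emits the label and clears the accumulator. The machine never counts the groups. A round takes $qn(n^3+n+1)\le2qn^4$ cycles.

*Step 2: a cell computes the AND of two clauses.* A *clause* is an OR or a NOR of any number of bits. The empty NOR is true. Call a cell *off* if its output is zero and *on* if its output lies in $[1/2,1]$.

Put $\gamma=b$. Suppose that all cells are on or off at time $t-1$. Let $s$ be a sum of some of their outputs, possibly together with $\xi_t$. Then $\gamma(4s-1)$ is at least $\gamma$ if the OR of these bits is true, and equals $-\gamma$ otherwise. Its negative represents the NOR in the same way. The required weights are integers of magnitude at most $4b<2^{b/2-1}$, so they lie in $\mathbb G_b$.

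Give a cell the block input $\tanh\gamma$ and the forget gate $\sigma(-\gamma)$. Drive its input gate by one clause and its output gate by another.

If its previous state is in $\{0,1\}$, its new state is within $3e^{-\gamma}<2^{-b/2-1}$ of the truth value of the first clause. Rounding makes the two equal. If both clauses are true, the output is within $e^{-\gamma}$ of $\tanh1$ before rounding, so the cell is on. Otherwise the output is at most $e^{-\gamma}$ and rounds to zero.

*Step 3: timing.* Rewrite the circuit as $D\ge3$ layers of clauses, using one-input ORs as delays. Here $D$ is an absolute constant, and the size remains $O(n)$. Layer 1 reads the input bit and the register. Layer $D$ holds the new register and the two indicators. Assign one cell to each gate, with the second clause always true.

By induction, the cells of layer $l$ hold their correct values for cycle $j$ at time $(j-1)D+l$.

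To silence the output at other times, add clock cells $k_1,\dots,k_{D-1}$. Let $k_1$ be the NOR of all of them, and let $k_l$ copy $k_{l-1}$ for $l\ge2$. Then $k_l$ is on exactly when $t\equiv l\pmod D$. Use $k_{D-1}$ as the second clause of the two indicator cells, so that they can be on only when $D$ divides $t$.

Give these two cells output weights $2\gamma$ and $-2\gamma$, and set all unused weights to zero. After rounding, $h_t$ is exactly the required element of $\{-1,0,1\}$. ∎

**Proof of Remark 2.** In exact arithmetic, put $\delta=3e^{-\gamma/2}$ and call a cell off if its output lies in $[0,\delta]$. Choose $\gamma$ so that $4n_s\delta\le1/2$. Every clause then has a pre-activation of the correct sign and of magnitude at least $\gamma/2$.

The cell states stay in $[0,2]$. A cell with a false clause has output at most $\delta$, and a cell with two true clauses has output at least $1/2$. The same induction therefore applies. The network output differs from its target by $O(\gamma\delta)$, which is at most $\zeta$ for a suitable $\gamma=O(\log(n_s/\zeta))$. ∎

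## Appendix D

Let $n=\lfloor n_s/C\rfloor$, where we take $C\ge1$. Since $n_x\le n_s$, we have $n^2\le n_\theta=O(n^2)$. All implied constants in this appendix are absolute. A lower bound on the expected loss under a distribution of noiseless streams is also a lower bound on $\mathcal R_0$.

**Proof of Theorem 2.** We start with two general bounds.

First, apply Task 1 of Lemma 3 to a uniform string. Each emitted sign is independent of the past and costs at least one in expectation. For $T\ge n_s$ and every $S$, this gives

$$\mathcal R_0(T,S)\ge\min\{n^2,\lfloor T/D\rfloor\}=\Omega(\min\{T,n_\theta\}).\tag{4}$$

Second, take one of Tasks 2–4, with independent uniform keys and with independent fair input bits apart from any markers. Suppose that a round has $N$ steps and $m\le n$ labels. Suppose also that the family satisfies the hypotheses of Lemma 1 and that $T\le2^\ell/16$.

Single out one key. Condition on the other keys, on the learner's seed, and on all input bits that are not part of a sample. The memory at the end of round $j$ is then a function of the memory at its start, the sample $u_j$ and the label of the chosen key. The prediction of that label is a function of the first two.

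By Lemma 1, this label costs at least $1/2$ in expectation in every complete round. Summing over the keys and rounds gives $\mathcal R_0\ge(m/2)(T/N-1)$. By (4), we also have $\mathcal R_0=\Omega(m)$. Hence

$$\mathcal R_0(T,S)=\Omega(mT/N).\tag{5}$$

We now distinguish three cases.

*Case 1: $S\le n^4/512$.* Use Task 2 with $g=\lceil\sqrt{512S}/n\rceil\in[n]$. Lemma 1 applies with $q=2$ and $\ell=L/32$, because $q\ell^2=L^2/512\ge S$. Moreover,

$$\frac mN\ge\frac{n/(2g)}{2Dgn}=\frac1{4Dg^2}=\Omega(\min\{1,n_\theta/S\}).$$

For $T\le2^{n/32-4}$, (5) gives $\mathcal R_0=\Omega(\min\{T,n_\theta T/S\})$.

*Case 2: $n^4/512<S\le2^{n/4}$.* Let $q$ be the least even integer with $q\ge4096S/n^4$. Then $q\le5120S/n^4\le S$ for large $n$. Use Task 3. By Lemma 2, Lemma 1 applies with $\ell=n^2/64$. Here $m=1$ and $N=D(qn^2+1)=O(S/n_\theta)$. For $T\le2^{n^2/64-4}$, (5) gives $\mathcal R_0=\Omega(n_\theta T/S)$.

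*Case 3: $S>2^{n/4}$.* For small enough $\alpha$, we have $T\le S$, and (4) already suffices.

Combining each case with (4) proves the lower bound. None of these streams uses markers. Theorem 1 supplies the matching upper bound. ∎

**Proof of Theorem 3.** Statement 1 follows from Case 2 above, which allows $T\le2^{n^2/64-4}$.

For Statement 2, there are three ranges of $S$.

- If $n_\theta\le S\le n_\theta^2$, Statement 1 and monotonicity give $\mathcal R_0(T,S)\ge\mathcal R_0(T,n_\theta^2)=\Omega(T/n_\theta)$. This is $\Omega(T/S)$.
- If $n_\theta^2<S\le T$, use Task 4 with $q$ and $\ell$ chosen as in Case 2. Since $q\le S\le T\le2^{n^2/4}$, Lemma 2 applies. A round has $N\le2Dqn^4=O(S)$ steps, so (5) gives $\mathcal R_0=\Omega(T/S)$.
- If $S>T$, then (4) suffices.

For the first bound in Statement 3, the learner stores a uniformly random triple $(\boldsymbol\theta,\mathbf c,\mathbf y)$ and runs that network. After every incorrect prediction it draws a new triple. Each draw equals the true weights and their current state with probability $2^{-\beta}$, and no error follows such a draw. The expected number of errors is at most $2^\beta$, and each costs at most four.

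For the second bound, the learner runs all $2^{bn_\theta}$ networks and records which of them have been correct so far. This takes at most $\beta2^\beta$ bits. It predicts the mean output of those networks. If a fraction $\rho$ of them survives a step, the loss at that step is at most $4(1-\rho)^2\le4\ln(1/\rho)$. The true network always survives, so the total loss is at most $4\beta\ln2\le3\beta$. ∎

## Appendix E

We use Bonami's inequality [26, Ch. 9]: a polynomial $g$ of degree at most $k$ in independent uniform signs satisfies $\|g\|_p\le(p-1)^{k/2}\|g\|_2$ for all $p\ge2$.

**Proof of Theorem 4.** Put

$$\bar S=2k+4S,\qquad\rho=(T/\bar S)^{1/(k+1)},\qquad B=\lceil\bar S\rho/k\rceil,\qquad N=kB.$$

Then $J=\lfloor\rho^k/200\rfloor$ and $\bar S\rho\le N<N+1\le2\bar S\rho$. Hence $J$ rounds of $N+1$ steps fit within the horizon.

The key $\kappa=(P_1,\dots,P_k)$ selects one position $P_i$ from each block $\{(i-1)B+1,\dots,iB\}$. There are $B^k\le T^k$ keys.

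At step $\tau\le N$ of a round, the input is $[u_\tau;\tau;1]$ with a fresh uniform sign $u_\tau$, and the target is zero. At the last step, the input is $[0;N+1;1]$ and the target is $\chi(u,\kappa)=\prod_iu_{P_i}$.

*Step 1: the network.* Let $\gamma$ be large and put $\epsilon=e^{-\gamma}$.

Holding cell $i\in[k]$ has block input $\tanh(\gamma u_\tau)$ and input gate $\sigma(\gamma(2P_i+1-2\tau))$. Its forget gate is one minus its input gate, and its output gate is $1/2$. Its state stays in $[-1,1]$. At step $P_i$ the state is within $3\epsilon$ of $u_{P_i}$, and each later step of the round changes it by at most $2\epsilon$. At step $N$, its output $y_i$ therefore satisfies

$$\big|2y_i/\tanh(1)-u_{P_i}\big|\le3(N+1)\epsilon.$$

Readout cell $l\in\{0,\dots,k\}$ has block input $\tanh\gamma$, forget gate $\sigma(-\gamma)$ and input gate $\sigma(\gamma(2\tau-2N-1))$. Its state stays in $[0,2]$. Its output gate is

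$$\sigma\Big(2\gamma\Big(k-2l+1-\frac2{\tanh(1)}\sum_{i=1}^ky_i\Big)\Big),$$

where the $y_i$ are the outputs of the holding cells at the previous step.

Let $\nu$ be the number of negative signs among the $u_{P_i}$. At step $N+1$, the inner bracket is within $3k(N+1)\epsilon\le1/2$ of $2\nu-2l+1$. The output $y'_l$ of the readout cell is then within $3\epsilon$ of $\tanh(1)\mathbf 1\{\nu\ge l\}$. At all other steps it lies in $[0,3\epsilon]$.

Since $(-1)^\nu=1+2\sum_{l=1}^k(-1)^l\mathbf 1\{\nu\ge l\}$, we set

$$h_t=\tanh\Big(2\gamma\Big(y'_0+2\sum_{l=1}^k(-1)^ly'_l\Big)\Big).$$

The inner bracket is within $3(2k+1)\epsilon$ of $\tanh(1)\,d_t$. Once this error is at most $1/4$, we have $|h_t-d_t|\le6\gamma(2k+1)\epsilon$. A suitable $\gamma=O(\log(T/\zeta))$ meets all these conditions and makes the last bound at most $\zeta$. The weights have magnitude $O(\gamma N)$.

*Step 2: one round.* Fix the learner's seed. Let $V_j$ be its memory just before the last step of round $j$, and let $d_j$ be the label of that round. The prediction $\hat d_j$ is a function of $V_j$. Given the transcript $(V_1,d_1,\dots,V_{j-1},d_{j-1})$, the state $V_j$ is a function of the fresh sample $u$ alone.

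Fix this earlier transcript. For a value $v$ of $V_j$ with probability $\pi_v>0$, define

$$\mu_v(\kappa)=\mathbb E[\chi(u,\kappa)\mid V_j=v],\qquad g_v=\sum_\kappa\mu_v(\kappa)\chi(\cdot,\kappa),\qquad w_v=\sum_\kappa\mu_v(\kappa)^2.$$

The functions $\chi(\cdot,\kappa)$ are orthonormal and have degree $k$. Hölder's and Bonami's inequalities give

$$w_v=\mathbb E[g_v\mid V_j=v]\le\pi_v^{-1/p}(p-1)^{k/2}\sqrt{w_v}.$$

Take $p=2+2S/k$. By concavity, $\sum_v\pi_v^{1-2/p}\le2^{2S/p}\le2^k$. Hence

$$\frac1{B^k}\sum_v\pi_vw_v\le\Big(\frac{2(p-1)}B\Big)^k=\Big(\frac{\bar S}N\Big)^k\le\rho^{-k}.\tag{6}$$

*Step 3: all rounds.* Let $\mathbb P_\kappa$ be the law of the transcript of $J$ rounds under key $\kappa$. Let $\mathbb P_0$ be its law when the labels are replaced by independent uniform signs.

Write $\mu_j=\mu_{V_j}(\kappa)$, computed with the preceding transcript. The likelihood ratio of $\mathbb P_\kappa$ to $\mathbb P_0$ is $\Lambda=\prod_{j\le J}(1+d_j\mu_j)$. By (6), the sum $Q=\sum_j\mu_j^2$ satisfies

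$$\mathbb E_\kappa\mathbb E_0Q\le J\rho^{-k}\le1/200.$$

Put $\tilde\mu_j=\mu_j\mathbf 1\{\sum_{i\le j}\mu_i^2\le1/25\}$ and $\tilde\Lambda=\prod_j(1+d_j\tilde\mu_j)$. Under $\mathbb P_0$, each $d_j$ is uniform given everything before it. Thus $\mathbb E_0\tilde\Lambda=1$, and the partial products of $(1+d_j\tilde\mu_j)^2\exp(-\tilde\mu_j^2)$ form a supermartingale. Since $\sum_j\tilde\mu_j^2\le1/25$, we get $\mathbb E_0\tilde\Lambda^2\le e^{1/25}$.

We have $\Lambda=\tilde\Lambda$ whenever $Q\le1/25$. Therefore

$$\mathrm{TV}(\mathbb P_0,\mathbb P_\kappa)=\mathbb E_0(1-\Lambda)_+\le\mathbb P_0(Q>1/25)+\tfrac12\sqrt{e^{1/25}-1}.$$

By Markov's inequality, the average of the right side over $\kappa$ is at most $1/8+1/8=1/4$.

Under $\mathbb P_0$, the event $d_j\hat d_j\le0$ has probability at least $1/2$. Under a uniform key it therefore has probability at least $1/4$, and it costs at least one. Summing over the $J$ rounds gives expected loss at least $J/4$. Averaging over the seed and choosing a worst stream completes the proof. ∎
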